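# THE CONVERGENCE OF NEWTON'S METHOD FROM MOST NEARBY POINTS FOR GENERIC INVERSE EIGENVALUE PROBLEMS WITH ONE DOUBLE EIGENVALUE OR AT MOST FOUR DISTINCT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When a symmetric inverse eigenvalue problem prescribes multiple eigenvalues, the known convergence theorems for Newton's method assume, directly or through a generalized Jacobian, that the inverse Jacobians stay bounded along the iteration. We remove this assumption for almost every affine family through a given solution, provided the spectrum has either one double eigenvalue and no other repetition, or at most four distinct values. The unmodified method then converges R-quadratically from a set of starting points of density one at the solution. For other spectra we obtain this rate for a finite but growing number of steps. We also exhibit families, forming a set of positive measure, for which the boundedness assumption and Q-quadratic convergence fail along every nonterminating sequence of iterates that converges to the solution.

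## §1. INTRODUCTION

Suppose that real symmetric $n\times n$ matrices $A_0,\dots,A_n$ and numbers $\lambda_1^*\le\dots\le\lambda_n^*$ are given, and put $A(c)=A_0+\sum_{k=1}^nc_kA_k$.

PROBLEM 1. *Determine $c\in\mathbf R^n$ for which the spectrum of $A(c)$ is $\lambda_1^*,\dots,\lambda_n^*$.*

Newton's method for this problem is Method I of Friedland, Nocedal and Overton (1985), cited below as FNO. It computes orthonormal eigenvectors $q_i$ of $A(c^\nu)$, in the order of their eigenvalues, and solves

$$q_i^TA(c^{\nu+1})q_i=\lambda_i^*,\qquad i=1,\dots,n. \tag{1.1}$$

The matrix of this linear system is $J_{ik}(c^\nu)=q_i^TA_kq_i$. FNO (§3.3, Theorem 3.1) prove local quadratic convergence to a solution $c^*$, even when some $\lambda_i^*$ coincide, under the hypothesis

$$\limsup_{\nu\to\infty}\|J(c^\nu)^{-1}\|<\infty . \tag{1.2}$$

This is a hypothesis on the iterates, not on the problem. FNO observe that, with multiple eigenvalues, $J(c)$ generally has singular limits as $c\to c^*$. They argue informally that the iterates are unlikely to meet the directions responsible. Our purpose is to prove a statement of this kind.

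Let $g$ be the number of distinct prescribed eigenvalues. The case $g=n$ is classical, and when $g=1$ one step reaches $c^*$ if $J(c^0)$ is nonsingular. We therefore assume $2\le g\le n-1$. Our main result, Theorem 3.1, covers

$$g=n-1\qquad\text{or}\qquad g\le4 . \tag{1.3}$$

This includes a single double eigenvalue in every dimension, and every pattern of multiplicities when $n\le6$. For almost every family, Method I converges R-quadratically from all but a fraction $O(\rho^\varepsilon)$ of the ball of radius $\rho$ about $c^*$, where $\varepsilon>0$. Nothing is assumed about the iterates.

In §2 we study one step of the method, formulate assumptions on the data, and show that they hold almost everywhere. In §3 we prove the main result, followed by two weaker results for arbitrary multiplicities. Convergence of Method I for $5\le g\le n-2$ is left open. In §4 we show that the main result cannot be obtained by verifying (1.2), and that its rate cannot be improved to a Q-quadratic one.

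### §1.1 Earlier Work.

Quadratic convergence under (1.2) goes back to Nocedal and Overton (1983). The closest later result is that of Sun and Sun (2003), who use the strong semismoothness of eigenvalues. They require nonsingularity of a relative generalized Jacobian, that is, of all limits of Jacobians along a set containing the iterates. Shen, Li and Jin (2016) use the same type of hypothesis for a Cayley transform method. For a convergent Newton sequence it implies (1.2), so it is also ruled out in the examples of §4.

Other authors change the iteration. The modified methods of FNO and the algorithm of Aishima (2017) are designed for multiple eigenvalues. Charisopoulos and Davis (2022) and Feng, Ding and Li (2024) give methods for other semismooth problems with singular generalized Jacobians. We keep Method I unchanged.

Convergence from a set of density one appears in Griewank (1980), for singular zeros of smooth maps, where the rate is linear. We also borrow two standard devices. From smooth dynamics we take the exclusion of orbits that approach a singular set too quickly. From random matrix theory we take the estimation of a Gaussian determinant one column at a time.

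### §1.2 Notation and Definitions.

After a translation and an orthogonal similarity, $c^*=0$ and $A_0=\Lambda^*=\operatorname{diag}(\lambda_i^*)$. The phrase *almost every family* refers to Lebesgue measure on $(A_1,\dots,A_n)$, with $\Lambda^*$ fixed. We assume that $A_1,\dots,A_n$ are linearly independent and not all traceless. We identify $c$ with $X=\sum c_kA_k$ and put

$$V=\operatorname{span}\{A_1,\dots,A_n\},\qquad V_0=\{X\in V:\operatorname{tr}X=0\},\qquad d=\dim V_0=n-1 .$$

Symmetric matrices carry the Frobenius norm. For orthogonal $Q$, let $D_Q(Y)\in\mathbf R^n$ be the diagonal of $Q^TYQ$.

The distinct targets $\mu_1<\dots<\mu_g$ partition a matrix into blocks $X_{ab}$. A pair $f=(i,j)$ with $i<j$ is *inner* if $\lambda_i^*=\lambda_j^*$, and *outer* otherwise. We write $X=X^{\rm in}+X^{\rm out}$, where $X^{\rm in}$ is the block diagonal part, and

$$x(X)=(\operatorname{tr}X_{11},\dots,\operatorname{tr}X_{gg}).$$

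The letter $C$ denotes positive constants whose values may change.

We use two facts from semialgebraic geometry; see Bochnak, Coste and Roy (1998).

**(F1)** The number of isolated points in a fibre of a semialgebraic map is uniformly bounded.

**(F2)** If $\phi\ge0$ is semialgebraic and defined almost everywhere on a sphere, then $\phi^\kappa$ is integrable for all small $\kappa>0$.

For (F2), extend $\phi$ to be constant on rays. It satisfies a polynomial equation whose leading coefficient is a nonzero polynomial $P$. Hence $\phi\le C/|P|$ on the unit ball, and small negative powers of $|P|$ are locally integrable.

## §2. BEHAVIOR OF ONE STEP

### §2.1 The Limiting Map.

Method I sends $X$ to the solution $Y=T(X)\in V$ of

$$D_Q(Y)=\lambda^*-D_Q(\Lambda^*), \tag{2.1}$$

where $Q$ is the matrix of eigenvectors of $\Lambda^*+X$. We regard $T(X)$ as defined when the eigenvalues are distinct and $D_Q$ is invertible on $V$. On this domain $T$ is analytic and semialgebraic. Adding the equations shows that $T(X)\in V_0$.

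Call $X$ *split* if each block $X_{aa}$ has distinct eigenvalues. Let $U=[u_1,\dots,u_n]$ be block diagonal and orthogonal, with $U^TX^{\rm in}U=\operatorname{diag}(\ell_i)$, and write $\hat Z=U^TZU$ for any $Z$. Let $E=E(X)$ be block diagonal with blocks

$$E_{aa}=\sum_{b\ne a}\frac{X_{ab}X_{ab}^T}{\mu_a-\mu_b},$$

and put $R(X)=D_U(E)$. Then

$$R_i=\sum_{j:\,\lambda_j^*\neq\lambda_i^*}\frac{\hat X_{ij}^2}{\lambda_i^*-\lambda_j^*},\qquad \sum_iR_i=0,\qquad \sum_i\lambda_i^*R_i=\tfrac12\|X^{\rm out}\|^2. \tag{2.2}$$

If $X$ is split and $D_U$ is invertible on $V$, define $H(X)\in V_0$ by

$$D_U(H(X))=R(X). \tag{2.3}$$

Invertibility on $V$ is equivalent to injectivity on $V_0$. The map $H$ is even and homogeneous of degree two.

LEMMA 2.1. *Let $\theta\in V$ be split. For $(r,X)$ near $(0,\theta)$ and $r>0$, the matrix $\Lambda^*+rX$ has distinct eigenvalues. Its matrix of eigenvectors $Q$ and the vector $r^{-2}(\lambda^*-D_Q(\Lambda^*))$ extend analytically to $r=0$, with values $U$ and $R(X)$. Hence, if $H(\theta)$ is defined, $r^{-2}T(rX)$ extends analytically with value $H(X)$.*

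PROOF: There is an analytic orthogonal matrix $W(Z)$, with $W(0)=I$, that reduces $\Lambda^*+Z$ to the block diagonal form $\Lambda^*+Z^{\rm in}+O(\|Z\|^2)$; see Kato (1966, Chapter II). Put $Z=rX$, subtract $\Lambda^*$ and divide by $r$. The resulting blocks are analytic in $(r,X)$ and have simple eigenvalues, which gives $Q$.

For $\lambda_i^*\ne\lambda_j^*$, the eigenvalue equation gives $u_j^Tq_i=r\hat X_{ij}/(\lambda_i^*-\lambda_j^*)+O(r^2)$. Therefore

$$\lambda_i^*-q_i^T\Lambda^*q_i=\sum_j(\lambda_i^*-\lambda_j^*)(u_j^Tq_i)^2=r^2R_i+O(r^3).\qquad\square$$

Multiplying (2.3) by a Vandermonde matrix in each block turns it into

$$\operatorname{tr}\big(X_{aa}^k(H_{aa}-E_{aa})\big)=0,\qquad 0\le k<\text{order of }X_{aa},\quad a=1,\dots,g. \tag{2.4}$$

This system has polynomial coefficients and is nonsingular exactly when $H(X)$ is defined. Thus $H$ is rational in $X$ and in the data.

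A prime will denote differentiation in the directions of $V_0$. Call $X$ *regular* if $H(X)$ is defined and nonzero and $H'(X):V_0\to V_0$ is invertible. The regular points form a Zariski open set. If $V_0$ contains one, then almost every point of $V_0$, and of $V$, is regular.

To compute $H'$, differentiate $u_i^T(H-E)u_i=0$ in a direction $Z$. The derivative of $u_i$ is $\sum u_j\hat Z_{ij}/(\ell_i-\ell_j)$, summed over the other indices of its block. With $w_f=e_i-e_j$ for $f=(i,j)$, we obtain

$$D_U(H'(X)Z)=2\sum_f\gamma_f\hat Z_fw_f,\qquad
\gamma_f=\begin{cases}\hat X_f/(\lambda_i^*-\lambda_j^*)&f\text{ outer},\\[2pt] (\hat E_f-\hat H_f)/(\ell_i-\ell_j)&f\text{ inner}.\end{cases} \tag{2.5}$$

### §2.2 Assumptions on the Data.

Put $h=\max(g-3,0)$. For a regular $\theta$ of unit norm define

$$K(\theta)=\|H(\theta)\|,\qquad j_0(\theta)=\frac{|\det H'(\theta)|}{K(\theta)^d},\qquad \Psi(\theta)=\frac1{j_0(\theta)\,K(\theta)^h\,\|x(\theta)\|^{g-1}} .$$

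ASSUMPTION 2.1.

(i) On $V_0$, the map $X\mapsto X^{\rm out}$ is injective and $x$ has rank $g-1$.

(ii) $V_0$ contains a regular point, and for some $N>0$ the function $\Psi/\log^N(e+\Psi)$ is integrable on the unit sphere of $V_0$.

If $g=n-1$, then by (i) the kernel of $x$ in $V_0$ is spanned by a single unit matrix $v$.

ASSUMPTION 2.2. Either $g\le4$, or $g=n-1$ and $v,H(v),H(H(v)),\dots$ are all regular.

Both assumptions depend only on $\Lambda^*$ and $V_0$. If the $A_k$ are independent standard Gaussian symmetric matrices, then $V_0$ is uniformly distributed among the $d$-dimensional spaces of traceless symmetric matrices. So is the range of a map $G$ on $\mathbf R^d$ whose columns are independent standard Gaussian traceless symmetric matrices. It therefore suffices to verify the assumptions for almost every $G$.

LEMMA 2.2. *For every spectrum with $2\le g\le n-1$, almost every family satisfies Assumption 2.1.*

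PROOF: The space of outer parts and the space of traceless inner parts both have dimension at least $d$, and $g-1\le d$. Hence (i) holds almost surely. Moreover, almost every $G$ lies, for some integer $\omega$, in the event

$$\mathcal E=\{\|G\|\le\omega,\ \ \|(Gz)^{\rm in}\|\ge1/\omega,\ \ \|(Gz)^{\rm out}\|\ge1/\omega\ \text{ for all unit }z\}.$$

Fix $\omega$ and let constants depend on it.

We compute $K$ and $\Psi$ in the coordinates $z\in\mathbf R^d$. On $\mathcal E$ this changes them by bounded factors. Let $z_1,\dots,z_d$ be an orthonormal basis. By rotation invariance and Fubini's theorem, it is enough to show that $X=Gz_1$ is almost surely regular and that

$$\mathbb E\big[1_{\mathcal E}\,\Psi(z_1)/\log^N(e+\Psi(z_1))\big]<\infty. \tag{2.6}$$

We reveal $G$ in stages. Call a random variable $\xi\ge0$ a *factor* if, conditionally on what was revealed before it, $\mathbb P(\xi\le s)\le Cs$ for all $s>0$. An example is the distance from a known proper subspace to a new Gaussian vector with fixed nonsingular covariance and arbitrary known mean. We replace each factor by its minimum with $1$. The symbol $\Xi$ denotes a product of distinct factors. The deterministic inequalities below are asserted on $\mathcal E$.

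*Stage 1.* Reveal $x(X)$, then $X^{\rm in}$, then the outer entries of $\hat X$. The vector $x(X)$ is a nondegenerate Gaussian in dimension $g-1$, so $\|x(X)\|^{g-1}\ge\Xi_1$. Almost surely $X$ is split. The outer entries $\hat X_f$ are independent Gaussians, and each $|\hat X_f|$ is a factor.

Put $Z_k=Gz_k$. The matrices $\hat Z_2,\dots,\hat Z_d$ are still independent standard Gaussians. Their diagonals lie in $\mathbf 1^\perp$, the space of vectors with sum zero, and are independent of their off-diagonal entries.

*Stage 2.* Reveal these diagonals in turn. They are the last $d-1$ columns of $J_0=D_UG:\mathbf R^d\to\mathbf 1^\perp$. The first column has norm $\|X^{\rm in}\|\ge1/\omega$. Taking successive distances to spans gives $|\det J_0|\ge\Xi_2/C$.

The vector $y=J_0^{-1}R$ is now known, and $K=\|y\|$. Rotate $z_2,\dots,z_d$ so that $y=y_1z_1+sz_2$ with $s\ge0$. This does not change the law of the unrevealed entries. Cramer's rule and the identity $y_1J_0z_1=R-sJ_0z_2$ give

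$$K|\det J_0|\le C,\qquad K\le C(1+s). \tag{2.7}$$

*Stage 3.* Reveal the inner entries of $\hat Z_2$. For inner $f$ we have $\hat X_f=0$, so $\hat H_f=s(\hat Z_2)_f$. All the $\gamma_f$ are now known. If $s\ge1$ and $f$ is inner, then

$$|\gamma_f|\ge \frac{s}{2\omega}\,\big|(\hat Z_2)_f-\hat E_f/s\big|,$$

and the last absolute value is a factor.

Choose a spanning tree $\mathcal T$ on $\{1,\dots,n\}$ as follows. If $s<1$, use only outer pairs. If $s\ge1$, use $h+2$ outer pairs and $q=d-h-2$ inner pairs. For $g\ge3$ this is done by joining spanning trees of the $g$ blocks. For $g=2$, first divide one block into two parts, and join each part to the other block. In every case $\mathcal T$ has at least two outer pairs, and (2.7) gives

$$\prod_{f\in\mathcal T}|\gamma_f|\ge K^q\,\Xi_3/C. \tag{2.8}$$

*Stage 4.* Reveal all remaining entries $(\hat Z_k)_f$ with $f\notin\mathcal T$. Let $Mz=D_U(H'(X)Gz)$, so that $\det M=\det J_0\,\det H'(X)$. The vectors $w_f$, $f\in\mathcal T$, form a basis of $\mathbf 1^\perp$. Let $\tilde M$ be the matrix of $M$ in the bases $\{z_k\}$ and $\{2\gamma_fw_f\}_{f\in\mathcal T}$. By (2.5), for $k\ge2$ the entry $\tilde M_{fk}$ equals $(\hat Z_k)_f$ plus a known quantity.

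The first column is known, since $Mz_1=2R$. Taking the inner product with $\lambda^*$ and using (2.2), we find

$$\|X^{\rm out}\|^2=2\sum_{f\in\mathcal T,\ f\text{ outer}}\tilde M_{f1}\hat X_f .$$

So the part of this column in the outer rows has norm at least $1/C$.

Reveal the outer rows of the second column. There are at least two, so their distance from the line spanned by the outer part of the first column is a factor. Orthogonal projection does not increase area, so the first two columns span an area at least $1/C$ times this factor. Finally reveal columns $3,\dots,d$ in turn. The distance of each from the span of its predecessors is a factor. Thus $|\det\tilde M|\ge\Xi_4/C$, and (2.8) gives

$$|\det M|\ge K^q\,\Xi_3\Xi_4/C .$$

In particular $H'(X)$ is almost surely invertible. Since $2H(X)=H'(X)X$, the point $X$ is almost surely regular. By (2.7),

$$\Psi(z_1)=\frac{K^{q+2}|\det J_0|}{|\det M|\,\|x(X)\|^{g-1}}\le\frac{CK^q}{|\det J_0|\,|\det M|\,\|x(X)\|^{g-1}}\le\frac C{\Xi_1\Xi_2\Xi_3\Xi_4}.$$

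No factor occurs twice, and their number is at most some $m=m(n)$. Each $-\log\xi$ is conditionally dominated in distribution by a constant plus a standard exponential variable. Hence

$$\mathbb P\big(\mathcal E,\ \Psi(z_1)>2^k\big)\le C2^{-k}k^{m-1},\qquad k\ge1.$$

Summing over $k$ gives (2.6) with $N=m+1$. $\square$

LEMMA 2.3. *Under (1.3), almost every family satisfies Assumption 2.2.*

PROOF: Only $g=n-1$ needs proof. Up to scale, $v$ is given by minors that are polynomial in $G$. By (2.4), the regularity of its first $k$ iterates is a Zariski open condition on $G$. It therefore suffices to find one $G$ that works for all $k$.

Renumber the indices so that $\lambda_1^*=\lambda_2^*$; the order of the targets plays no part here. Define the invertible map

$$Bz=(2z_1,\ z_2,\ z_1+z_3,\dots,z_1+z_d),\qquad z\in\mathbf R^d .$$

Let $Gz$ be the traceless symmetric matrix with

$$(Gz)_{ii}=\frac{z_i}{\lambda_i^*-\lambda_n^*},\qquad (Gz)_{in}=(Bz)_i,\qquad i<n,$$

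and all other entries above the diagonal zero. For $z_1\ne z_2$ we may take $U=I$, and (2.3) becomes $H(z)_i=(Bz)_i^2$. Thus $z$ is regular if $z_1\ne z_2$ and no component of $Bz$ vanishes.

The kernel of $x$ is spanned by $(1,-1,0,\dots,0)$, which is regular. Its image is $(4,1,\dots,1)$. The positive vectors with $z_1>z_2$ are regular, and $H$ maps this set into itself. $\square$

## §3. CONVERGENCE ANALYSIS

### §3.1 Preliminary Estimates.

In this subsection we use only Assumption 2.1. Define

$$j(X)=|\det T'(X)|\,\|X\|^d/\|T(X)\|^d .$$

For a regular unit $\theta\in V$, let $\sigma(\theta)$ be the supremum of the $s\le1$ such that, for all $0<r<s$, $T(r\theta)$ is defined and

$$\|r^{-2}T(r\theta)-H(\theta)\|\le\min\{1,K(\theta)/2\},\qquad j(r\theta)\ge j_0(\theta)/2 .$$

The function $\sigma$ is semialgebraic, and it is positive by Lemma 2.1.

Let $c^0$ be uniformly distributed in the ball of radius $\rho$, and put $t=\log(1/\rho)$. Write the iterates as $X_\nu=e^{-t_\nu}\theta_\nu$ with $\|\theta_\nu\|=1$, and set

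$$b_\nu=2t_\nu-t_{\nu+1},\qquad p_\nu=-\log\|x(\theta_\nu)\|,\qquad S_\nu=-\sum_{i<\nu}\log j(X_i).$$

Thus $\|X_{\nu+1}\|=e^{b_\nu}\|X_\nu\|^2$, while $S_\nu$ measures how much the iteration has compressed volume, apart from scaling. Always $p_\nu\ge-C$.

Call step $\nu$ *good* if $\theta_\nu$ is regular and $\|X_\nu\|<\sigma(\theta_\nu)$. A good step has $|b_\nu-\log K(\theta_\nu)|\le\log2$. A good step with $\nu\ge1$ also satisfies

$$b_\nu\ge-C,\qquad p_{\nu+1}\ge b_\nu-C, \tag{3.1}$$

$$S_{\nu+1}\le S_\nu+\log\Psi(\theta_\nu)+hb_\nu-(g-1)p_\nu+C. \tag{3.2}$$

Indeed, $K\ge\|R\|\ge1/C$ on the unit sphere of $V_0$, by (2.2) and Assumption 2.1(i). The vector $x(H(\theta))$ consists of the block sums of $R(\theta)$ and is bounded, so $\|x(X_{\nu+1})\|\le C\|X_\nu\|^2$. This proves (3.1). Inequality (3.2) follows from the definition of $\Psi$, and will be used only when $x(\theta_\nu)\neq0$.

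By (F2) and Assumption 2.1, we can fix $\kappa>0$ such that

$$\psi=1+\frac{\Psi}{\log^N(e+\Psi)}+\sigma^{-\kappa}+K^\kappa+\|x\|^{-3(g-1)/4}$$

is integrable on the unit sphere of $V_0$. Put $\psi=\infty$ at irregular points.

LEMMA 3.1. *There is a constant $C$ such that, for $C\le L\le t/C$, the following hold with probability at least $1-Ce^{-L}$.*

(a) *Step $0$ is good, $|t_0-t|\le L$, $|t_1-2t|\le CL$ and $S_1\le CL$.*

(b) *For every $\nu\ge1$ such that steps $0,\dots,\nu-1$ are good,*

$$\log\psi(\theta_\nu)\le S_\nu+L+C\nu+2\log(1+|t_\nu-2^\nu t|). \tag{3.3}$$

PROOF: The direction $\theta_0$ has a bounded density on the sphere of $V$. Apply (F2) and Markov's inequality to $1/\sigma$, $1/j_0$, $K$ and $1/K$. Outside an event of probability $Ce^{-L}$, these are all at most $e^{CL}$ at $\theta_0$, and $|t_0-t|\le L$. If $L/t$ is small, (a) follows.

For (b), slice $V$ into the hyperplanes $\operatorname{tr}X=\text{const}$. Apply (F1) to $X\mapsto(T(X),\operatorname{tr}X)$. It gives a number $D\ge1$ such that, in each slice, a point has at most $D^\nu$ preimages under $T^\nu$ at which $(T^\nu)'$ is invertible. By the chain rule,

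$$e^{-S_\nu}=|\det (T^\nu)'(X_0)|\,\|X_0\|^d/\|X_\nu\|^d .$$

Apply the area formula in each slice. We have $\|X_0\|\le C\rho$, the slices range over an interval of length $C\rho$, and the density of $X_0$ is at most $C\rho^{-d-1}$. Thus, for every Borel function $\phi\ge0$,

$$\mathbb E\big[\phi(X_\nu)e^{-S_\nu}\big]\le CD^\nu\int_{V_0}\phi(Y)\,\frac{dY}{\|Y\|^d},$$

where the expectation is restricted to the event that the first $\nu$ steps are good.

Take $\phi(e^{-s}\theta)=\psi(\theta)/(1+|s-2^\nu t|)^2$. The integral equals $2\int\psi$. Hence $\phi(X_\nu)e^{-S_\nu}$ exceeds $e^L(2D)^\nu$ with probability at most $C2^{-\nu}e^{-L}$. Summing over $\nu$ proves (b). $\square$

### §3.2 Convergence of Method I.

Inequalities (3.2) and (3.3) allow $S_\nu$ to double at each step, which is as fast as $t_\nu$ grows. A bound $b_\nu=O(2^\nu)$ would not be enough, since we need $\sum2^{-\nu}b_\nu$ to converge. We shall show that each large $b_\nu$ reduces the later growth of $S_\nu$, so that these losses can be summed.

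THEOREM 3.1. *Let Assumptions 2.1 and 2.2 hold, as they do for almost every family when $g=n-1$ or $2\le g\le4$. There are positive constants $B,C,\varepsilon$, with $B\varepsilon\le\frac12$, that have the following property. Let $B\le L\le\varepsilon\log(1/\rho)$. For all $c^0$ in the ball $\|c^0-c^*\|\le\rho$, outside a subset of relative measure at most $Ce^{-L}$:*

(i) *every $A(c^\nu)$ generated by Method I has distinct eigenvalues, and every $J(c^\nu)$ is nonsingular;*

(ii) *for all $\nu\ge0$,*
$$(e^{-BL}\rho)^{2^\nu}\le\|c^\nu-c^*\|\le(e^{BL}\rho)^{2^\nu};$$

(iii) *$\|c^\nu-c^*\|^{2^{-\nu}}$ converges to a limit in $(0,1)$.*

*In particular, $\|c^\nu-c^*\|\le\rho^{2^{\nu-1}}$ for all $\nu$, outside a subset of relative measure $O(\rho^\varepsilon)$.*

PROOF: We work on the event of Lemma 3.1 and write $L_i=L+i$. We show by induction on $\nu\ge1$ that steps $0,\dots,\nu-1$ are good and

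$$S_\nu\le B2^\nu L,\qquad |t_\nu-2^\nu t|\le B2^\nu L. \tag{3.4}$$

The constants $C$ below do not depend on $B$, $L$, $\rho$ or $\nu$. We choose $B$ large and then $\varepsilon$ small. The case $\nu=1$ is Lemma 3.1(a). Assume the assertion for all indices up to $\nu$.

*Part I (consequences of Lemma 3.1).* Since $B\le L$, (3.3) gives $\log\psi(\theta_i)\le S_i+CL_i$ for $1\le i\le\nu$. In particular, for small $\varepsilon$,

$$\log(1/\sigma(\theta_\nu))\le CB2^\nu L<2^\nu(t-BL)\le t_\nu .$$

So step $\nu$ is good.

We have $\Psi\le C\psi\log^N(e+\psi)$ and $\log\log(e+\psi(\theta_i))\le CL_i$. The terms of $\psi$ therefore give

$$\max\big\{0,\ \log\Psi(\theta_i),\ \kappa b_i,\ \tfrac34(g-1)p_i\big\}\le S_i+CL_i,\qquad 1\le i\le\nu. \tag{3.5}$$

Substitution in (3.2) yields

$$S_{i+1}\le2S_i+hb_i-(g-1)p_i+CL_i . \tag{3.6}$$

In Parts II and III we construct numbers $\Phi_i$ and a constant $\eta>0$ such that $\Phi_1\le CL$ and

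$$\Phi_{i+1}\le2\Phi_i-\eta b_i+CL_i\quad(1\le i<\nu),\qquad \Phi_\nu\ge S_\nu/C-CL_\nu . \tag{3.7}$$

*Part II (the case $g\le4$).* Put $\alpha=(g-1)/2$ and $\Phi_i=S_i-\alpha p_i$. By (3.1) and (3.6),

$$\Phi_{i+1}\le2S_i-2\alpha p_i-(\alpha-h)b_i+CL_i=2\Phi_i-(\alpha-h)b_i+CL_i .$$

For $g=2,3,4$, the number $\eta=\alpha-h$ equals $\frac12,1,\frac12$ respectively. By (3.5), $\Phi_\nu\ge S_\nu/3-CL_\nu$. Also $\Phi_1\le CL$, because $p_1\ge-C$.

*Part III (the case $g=n-1>4$).* Fix an integer $m$ with $2^m\ge2+h/\kappa$. Apply Lemma 2.1 at $\pm v$ and at the directions of the first $m$ iterates of $v$, all of which are regular. By continuity, if $X_k$ is small and $\theta_k$ is close to $\pm v$, then

$$S_{i+1}\le S_i+C,\qquad b_i\le C,\qquad k\le i<k+m . \tag{3.8}$$

By (3.1), $\|x(\theta_k)\|\le Ce^{-b_{k-1}}$ for $2\le k\le\nu$. The kernel of $x$ is spanned by $v$, and $X_k$ is small by (3.4). Hence there is a constant $b_*$ such that $b_{k-1}\ge b_*$ implies (3.8).

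Define a counter by $\tau_1=0$ and

$$\tau_{i+1}=\begin{cases}m&\text{if }\tau_i=0\text{ and }b_i\ge b_*,\\ \max(\tau_i-1,0)&\text{otherwise.}\end{cases}$$

Put $\Phi_i=2^{-\tau_i}S_i$ and $\eta=\kappa$. Then $\Phi_1=S_1\le CL$. The second inequality in (3.7) holds because $\tau_\nu\le m$ and $S_\nu\ge-CL_\nu$. For the first there are three cases.

1. If $\tau_i>0$, then (3.8) gives $\Phi_{i+1}\le2\Phi_i+C$ and $b_i\le C$.
2. If $\tau_i=0$ and $b_i<b_*$, then (3.6) gives $\Phi_{i+1}\le2\Phi_i+CL_i$, and $b_i$ is again bounded.
3. If $\tau_i=0$ and $b_i\ge b_*$, then (3.5) and (3.6) give $S_{i+1}\le(2+h/\kappa)(S_i+CL_i)$, where the last bracket is nonnegative. Hence $\Phi_{i+1}\le S_i+CL_i$. Adding $0\le S_i-\kappa b_i+CL_i$ gives the required inequality.

*Part IV (summation).* Divide the first inequality in (3.7) by $2^{i+1}$ and add:

$$2^{-\nu}\Phi_\nu+\eta\sum_{i=1}^{\nu-1}2^{-i-1}b_i\le CL .$$

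Both terms on the left are at least $-CL$, by (3.1), (3.5) and (3.7). Consequently

$$S_\nu\le C2^\nu L,\qquad\Big|\sum_{i=1}^{\nu-1}2^{-i-1}b_i\Big|\le CL. \tag{3.9}$$

The sum equals $t_1/2-2^{-\nu}t_\nu$, so $|t_\nu-2^\nu t|\le C2^\nu L$. Now (3.1), (3.5) and (3.6) at $i=\nu$ give $|b_\nu|\le C2^\nu L$ and $S_{\nu+1}\le C2^\nu L$. These constants are independent of $B$. Hence (3.4) holds at $\nu+1$ if $B$ was chosen large enough.

All steps are therefore good, which is (i). Since $\|X_\nu\|$ and $\|c^\nu-c^*\|$ are comparable, (3.4) and Lemma 3.1(a) give (ii), after enlarging $B$ and reducing $\varepsilon$. The series in (3.9) has bounded partial sums and $b_i\ge-C$, so it converges. Thus $2^{-\nu}t_\nu$ has a finite limit, which is at least $t/2$. This is (iii). The last assertion follows on taking $L=\varepsilon t$. $\square$

### §3.3 Arbitrary Multiplicities.

Without Assumption 2.2 we cannot control the whole sequence. We can still show that, from most starting points, the quadratic phase continues until the error is below any fixed power of $\rho$.

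THEOREM 3.2. *Let Assumption 2.1 hold, as it does for almost every family whenever $2\le g\le n-1$. There are $\beta,C>0$ such that, for small $\rho$ and $t=\log(1/\rho)$, the iterates of Method I exist and satisfy*

$$\|c^\nu-c^*\|\le\rho^{2^{\nu-1}},\qquad 0\le\nu\le\beta\log t,$$

*for all $c^0$ in the ball of radius $\rho$ about $c^*$, outside a subset of relative measure at most $Ce^{-\sqrt t}$.*

PROOF: Apply Lemma 3.1 with $L=\sqrt t$, and put $\Gamma_\nu=\max\{L,S_\nu,|t_\nu-2^\nu t|\}$. Then $\Gamma_1\le CL$.

Suppose that the steps before $\nu$ are good, $\nu\le L$ and $\Gamma_\nu\le t^{3/4}$. By (3.3), $\log\psi(\theta_\nu)\le C\Gamma_\nu$, so step $\nu$ is good when $t$ is large. The definition of $\psi$, with (3.1) and (3.2), then gives $\Gamma_{\nu+1}\le C\Gamma_\nu$. Thus $\Gamma_\nu\le C^\nu\sqrt t\le t^{3/4}$ for $\nu\le\beta\log t$, if $\beta$ is small. The result follows from $t_\nu\ge2^\nu t-t^{3/4}$. $\square$

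For comparison we consider the Cayley transform method, Method III of FNO. It starts from the eigenvectors $Q^{(0)}$ of $A(c^0)$ and solves (1.1) using the columns of $Q^{(\nu)}$. Call the matrix of that system $J^{(\nu)}$. It then sets

$$Q^{(\nu+1)}=Q^{(\nu)}(I+\tfrac12Y)(I-\tfrac12Y)^{-1}.$$

Here $Y$ is skew-symmetric, with $y_{ij}=q_i^TA(c^{\nu+1})q_j/(\lambda_j^*-\lambda_i^*)$ on outer pairs and $y_{ij}=0$ on inner pairs. The basis moves little in this method, so one need only keep track of the constants in FNO's proof of their Theorem 3.3.

PROPOSITION 3.3. *For any multiplicities there is a constant $C_0$ with the following property. If $a=\|J(c^0)^{-1}\|$ satisfies $C_0a\|c^0-c^*\|\le\frac12$, then Method III has*

$$\|(J^{(\nu)})^{-1}\|\le2a,\qquad \|c^\nu-c^*\|\le(C_0a\|c^0-c^*\|)^{2^\nu}$$

*for all $\nu$. If $V$ contains a regular point, this hypothesis holds on all but a fraction $O(\rho^\kappa)$ of the ball of radius $\rho$, for some $\kappa>0$.*

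PROOF: Note that $a\ge1/C$. Let $\epsilon_\nu$ be the distance from $Q^{(\nu)}$ to the group of block diagonal orthogonal matrices. Then $\epsilon_0\le C\|c^0\|$, by the block reduction in Lemma 2.1. For small $\epsilon_\nu$ write $Q^{(\nu)}=Pe^{-Z}$, where $P$ is in the group and $Z=O(\epsilon_\nu)$ is skew-symmetric with zero diagonal blocks. Then

$$(Q^{(\nu)})^T\Lambda^*Q^{(\nu)}=\Lambda^*+Z\Lambda^*-\Lambda^*Z+O(\epsilon_\nu^2).$$

Suppose $\|(J^{(\nu)})^{-1}\|\le2a$ and $a\epsilon_\nu$ is small. The diagonal entries give $c^{\nu+1}=O(a\epsilon_\nu^2)$, and the outer entries give $Y-Z=O(a\epsilon_\nu^2)$. Hence

$$\|c^{\nu+1}\|+\epsilon_{\nu+1}\le Ca\epsilon_\nu^2,\qquad\|J^{(\nu+1)}-J^{(\nu)}\|\le C\epsilon_\nu .$$

If $a\epsilon_0$ is small, induction shows that $\epsilon_{\nu+1}\le\epsilon_\nu/2$ and $\|J^{(\nu+1)}-J^{(0)}\|\le1/(2a)$. Both bounds follow.

By Lemma 2.1, the hypothesis holds on an initial segment of each regular ray. The length of that segment, capped at $1$, is a semialgebraic function of the direction. Applying (F2) to its reciprocal proves the last assertion. $\square$

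## §4. EXAMPLES

We now show that Theorem 3.1 applies to problems for which (1.2) fails. Let $n=3$, $A_0=\operatorname{diag}(0,0,1)$, $A_3=I$, and

$$A_1=\begin{bmatrix}1-a&0&1\\0&-1-a&1\\1&1&2a\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1&-1\\1&0&1\\-1&1&0\end{bmatrix},\qquad \tfrac14\le a\le\tfrac34 .$$

Then $V_0=\operatorname{span}\{A_1,A_2\}$, and every nonzero element of $V_0$ is split. For $X=z_1A_1+z_2A_2$ and $H=y_1A_1+y_2A_2$, equations (2.4) reduce to

$$ay_1=\|z\|^2,\qquad z_1y_1+z_2y_2=z_2\|z\|^2. \tag{4.1}$$

For $z\ne0$ they are inconsistent when $z_2=0$. Otherwise

$$H(z)=\frac{\|z\|^2}{az_2}\,(z_2,\ az_2-z_1),\qquad \det H'(z)=\frac{2\|z\|^4}{a^2z_2^2}.$$

On the unit circle $\Psi$ is comparable to $1/|z_1|$, so Assumption 2.1 holds with $N=2$. Since $g=2$, Theorem 3.1 applies.

PROPOSITION 4.1. *Let $a=\frac12$. If iterates $c^\nu\ne c^*$ of Method I converge to $c^*$, then*

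$$\limsup_{\nu\to\infty}\frac{\|c^{\nu+1}-c^*\|}{\|c^\nu-c^*\|^2}=\infty,\qquad\limsup_{\nu\to\infty}\|J(c^\nu)^{-1}\|=\infty .$$

*The same is true for a set of families $(A_1,A_2,A_3)$ of positive Lebesgue measure.*

PROOF: The right side of (2.1) is $O(\|X\|^2)$, so the first assertion implies the second.

The map $H$ acts on the projective line of slopes $s=z_2/z_1$ by $F(s)=a-1/s$. This is conjugate to a rotation, and its matrix has eigenvalues $e^{\pm i\varphi}$ with $2\cos\varphi=a$. Since $\frac12$ is not an algebraic integer, these are not roots of unity when $a=\frac12$. Every forward orbit of $F$ is therefore dense.

Suppose that $X_{\nu+1}/\|X_\nu\|^2$ is bounded. Let $\Omega$ be the nonempty closed set of limit points of the lines $\mathbf R\theta_\nu$. Given a line in $\Omega$, pass to a subsequence along which $\theta_\nu\to\theta$ in that line and $X_{\nu+1}/\|X_\nu\|^2\to Y$. By Lemma 2.1, $Y$ solves (4.1) at $\theta$. So $\theta$ has nonzero slope, $Y=H(\theta)\ne0$, and $\mathbf RY\in\Omega$. Thus $\Omega$ is forward invariant and omits the slope $0$. This contradicts the density of the orbits.

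Now perturb the segment of families $\frac14\le a\le\frac34$. Use the traceless part of the leading $2\times2$ block as the coordinate $z$ on $V_0$. By Cramer's rule, the solution of the perturbed system (4.1) is a cubic map $P(z)$ divided by a linear form. On the segment, $P(z)=\|z\|^2(z_2,az_2-z_1)$.

For nearby families, $P$ has no nonzero real root and induces an analytic diffeomorphism $F$ of the projective line. The system is inconsistent where the linear form vanishes. By Denjoy's theorem, the preceding argument applies whenever $F$ has irrational rotation number.

Herman (1977) proves that, on a $C^1$ path of $C^3$ circle diffeomorphisms with different rotation numbers at its ends, the rotation number is irrational on a set of parameters of positive measure. The rotation numbers differ at the ends of our segment. By continuity they differ at the ends of every nearby parallel segment. Fubini's theorem completes the proof. $\square$
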